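\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{assum}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the diffuseness of information in first-price auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-price auctions in which private values have a smooth, strictly positive joint density and nobody bids above her value. Suppose that $n\ge2$ bidders have values in $[0,1]$, and may hold further information that says nothing more about their rivals. We prove that a pure strategy equilibrium exists for every such density if and only if the information satisfies the ``relative diffuseness'' assumption of He and Sun. The assumption is already necessary for polynomial densities that are uniformly close to a constant. When bidders observe only their values, existence cannot in general be characterized by a Borel condition on the density: for two bidders with values in $[a,1]$ and $[0,1]$, where $0<a<1$, the densities that admit a pure strategy equilibrium form a complete analytic set.

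\smallskip
\textbf{JEL classification}: C62; C72; D44; D82

\smallskip
\textbf{Keywords}: First-price auction; Pure strategy equilibrium; Relative diffuseness; Complete analytic set
\end{abstract}

\newpage
\tableofcontents
\newpage
\setlength{\parskip}{4pt}

\section{Introduction}\label{sec-intro}

Beginning with \citet{V1961}, the theory of first-price auctions has been developed mostly in pure strategies. With atomless private values, mixed strategy equilibria exist under very general dependence; see \citet{JS2005}. The main existence theorems for pure strategies produce monotone bid functions, and rely on independence or affiliation.\footnote{See \citet{MW1982}, \citet{MR2000}, \citet{A2001} and \citet{RZ2004}. A different hypothesis on correlation is proposed by \citet{dC2012}.} The other classical tool is purification. It works for finite action sets under suitable independence assumptions \citep{RR1982,MW1985}, but can fail when actions form an interval \citep{KRS1999}. To recover it, \citet{HS2014} introduced \emph{relative diffuseness}: on every nonnegligible event, a player knows strictly more than what is relevant to payoffs.

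The aim of this paper is to determine what is needed for pure strategy equilibria in first-price auctions with correlated private values. One can look for a condition on the bidders' information, or for a condition on the joint density of their values. We find an exact condition of the first kind, and show that there is in general no exact Borel condition of the second kind. Throughout, densities are smooth and strictly positive, and bids do not exceed values.

Theorem~\ref{thm-rd} concerns $n\ge2$ bidders with values in $[0,1]$, each of whom may have additional information that says nothing more about her rivals. A pure strategy equilibrium exists for every density if and only if relative diffuseness holds. Sufficiency follows from known results, and the content of the theorem is necessity. Richness conditions on information or agent spaces are known to be necessary for broad classes of games; see \citet{KS2009}, \citet{KZ2014}, \citet{HSS2017}, \citet{HS2019} and \citet{HSSZ2021}. Those results allow the payoff functions to be chosen. Here the payoffs are those of the textbook auction, and it is enough to vary the density in an arbitrarily small uniform neighborhood of a constant.

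An auction without pure strategy equilibria would not by itself give this result. If a bidder only had to randomize between two bids, then one additional binary signal could be enough for her, and such a signal falls far short of relative diffuseness. We show that near any interior value, and for any $N$, there is an open set of nearly constant densities under which every equilibrium makes an interval of values randomize almost evenly over $N$ bids.

Theorem~\ref{thm-complete} concerns the usual model, in which bidders observe only their values. It is natural to look for a weakening of affiliation that is necessary and sufficient for a pure strategy equilibrium. For two bidders with values in $[a,1]$ and $[0,1]$, where $0<a<1$, we prove that the set of densities with a pure strategy equilibrium is complete analytic. It is therefore not Borel, and no countable combination of inequalities among values, derivatives and integrals of the density can describe it. The closest earlier result that we know is due to \citet{FGHK2025}, who prove that the existence problem is NP-hard when correlated values and bids are both discrete. Our proof constructs auctions in which, in every equilibrium, part of one bidder's best response correspondence is a prescribed compact set.

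Sections~\ref{sec-auction} and~\ref{sec-rd} describe the auction and the relative diffuseness assumption. Theorem~\ref{thm-rd} is given in Section~\ref{sec-exist} and Theorem~\ref{thm-complete} in Section~\ref{sec-complete}. Section~\ref{sec-conclusion} discusses their scope. Section~\ref{sec-appen} contains the proofs of Lemma~\ref{lem-basic} and Proposition~\ref{prop-mix}.

\section{First-price auctions}\label{sec-auction}

An auction is specified by the following elements.
\begin{itemize}
\item The set of bidders: $I=\{1,\ldots,n\}$, with $n\ge2$.
\item The value intervals: $V_i=[a_i,1]$, with $0\le a_i<1$. The uniform probability on $V_i$ is denoted by $\ell_i$.
\item The prior: a probability density $f$ with respect to $\otimes_i\ell_i$.
\item The rules: a bidder with value $v$ submits a bid $b\in[0,v]$.\footnote{This usual restriction removes only weakly dominated bids.} The highest bid wins, and ties are broken uniformly. The winner receives $v-b$ and the others receive $0$.
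\end{itemize}

\begin{assum}[S]
The prior belongs to the set $\cD$ of strictly positive $C^\infty$ probability densities on $\times_iV_i$.
\end{assum}

This assumption is maintained throughout. With the $C^\infty$ topology, $\cD$ is a Polish space.

A mixed strategy $\sigma_i$ assigns to each $v\in V_i$, in a Borel way, a probability $\sigma_i(v,\cdot)$ on $[0,v]$. It is pure if almost all of these probabilities are Dirac measures. Given a profile $\sigma$, let $\mu_i=\int\sigma_i(v,\cdot)\rmd\ell_i(v)$, and let $H_i$ and $S_i$ be the distribution function and the support of $\mu_i$. For $b\in[0,1]$ put
$$W_i(v,b)=\int f(v,v_{-i})\Pr(i\text{ wins with }b\mid v_{-i})\rmd\ell_{-i}(v_{-i}),\qquad U_i(v,b)=(v-b)W_i(v,b).$$
Up to a positive factor depending on $v$, $U_i$ is the interim payoff. A pair $(v,b)$ with $b\le v$ is \textbf{optimal} for $i$ if $b$ maximizes $U_i(v,\cdot)$. The profile $\sigma$ is an \textbf{equilibrium} if each bidder's pair of value and bid is almost surely optimal.

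We write $\osc$ for the difference between supremum and infimum, and $|B|$ for the Lebesgue measure of $B$. Let $q_j(\cdot\mid b)$ be the conditional distribution of bidder $j$'s value given her bid, when her value is drawn from $\ell_j$. The next lemma adapts familiar arguments \citep{L1999,MR2003} to strategies that need not be monotone.

\begin{lem}\label{lem-basic}
Let $\sigma$ be an equilibrium, $\underline b=\max_i\min S_i$ and $\bar b=\max_i\max S_i$.
\begin{enumerate}[(1)]
\item If $(v,b)$ is optimal for $i$ and $v>\underline b$, then $b<v$ and $W_i(v,b)>0$. Moreover, $\mu_j(\{b\})=0$ and $b>\min S_j$ for every $j\ne i$.
\item Each $H_i$ is locally Lipschitz on $(\underline b,1]$.
\item Every $b\in(\underline b,\bar b]$ lies in at least two of the sets $S_i$. If it lies in $S_i$, then $(v,b)$ is optimal for $i$ for some $v$.
\item For almost every $b>\underline b$ and all $v$, the derivative of $W_i(v,\cdot)$ at $b$ is
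$$w_i(v,b)=\sum_{j\ne i}H_j'(b)\int f(v,v_{-i})\,q_j(\mathrm{d}v_j\mid b)\prod_{l\ne i,j}\sigma_l(v_l,[0,b])\rmd\ell_l(v_l),$$
and $(v-b)w_i(v,b)=W_i(v,b)$ whenever $(v,b)$ is optimal for $i$.
\item Call two values $v'>v>\underline b$ of bidder $i$ \textbf{inverted} if $(v,b')$ and $(v',b)$ are optimal for some $b<b'$. Inverted values satisfy
$$\log\frac{v'}{v}\le\osc_{v_{-i}}\,\log\frac{f(v',v_{-i})}{f(v,v_{-i})}.$$
\end{enumerate}
\end{lem}

\section{Relative diffuseness of information}\label{sec-rd}

We now let bidders observe more than their values. The information space of bidder $i$ is a complete probability space $(T_i,\cT_i,\lambda_i)$, together with a measurable value map $\nu_i\colon T_i\to V_i$ whose distribution is $\ell_i$. In particular, $\lambda_i$ is atomless. Her payoff-relevant information is the $\sigma$-algebra $\cF_i$ generated by $\nu_i$.

In the \textbf{extended auction} with density $f$, the type profile has density $f(\nu_1(t_1),\ldots,\nu_n(t_n))$ with respect to $\otimes_i\lambda_i$. Thus a bidder's beliefs about her rivals depend only on her value. A pure strategy is a $\cT_i$-measurable function $s_i$ with $0\le s_i\le\nu_i$.

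The conditional distribution of $s_i$ given $\nu_i$ is a mixed strategy $\sigma_i$ in the sense of Section~\ref{sec-auction}; we say that $s_i$ \textbf{induces} $\sigma_i$. The expected payoff of bidder $i$ is $\int U_i(\nu_i,s_i)\rmd\lambda_i$, where $U_i$ is computed from the induced profile. Hence a pure strategy profile is an equilibrium of the extended auction exactly when the induced profile is an equilibrium.

The following definition and assumption are those of \citet{HS2014}; see also \citet{HSS2017}.

\begin{defn}
The $\sigma$-algebra $\cT_i$ is \textbf{nowhere equivalent} to $\cF_i$ if each $D\in\cT_i$ of positive measure has a subset $D_0\in\cT_i$ such that $\lambda_i\big(D_0\triangle(D\cap E)\big)>0$ for all $E\in\cF_i$.
\end{defn}

\begin{assum}[RD]
For every bidder $i$, $\cT_i$ is nowhere equivalent to $\cF_i$.
\end{assum}

For example, (RD) holds if each bidder observes an independent uniform random variable along with her value. It fails if some bidder observes only her value and a countably valued signal.

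\section{Existence of pure strategy equilibria}\label{sec-exist}

In this section we characterize the information spaces on which first-price auctions always have pure strategy equilibria.

\begin{thm}\label{thm-rd}
Let $n\ge2$ and $V_i=[0,1]$ for all $i$, and fix the information spaces. The following statements are equivalent.
\begin{enumerate}[(1)]
\item Assumption (RD) holds.
\item The extended auction has a pure strategy equilibrium for every $f\in\cD$.
\item For some $\eta>0$, the extended auction has a pure strategy equilibrium for every polynomial $f\in\cD$ with $\sup|f-1|<\eta$.
\end{enumerate}
\end{thm}

Two known results give sufficiency. The first is a special case of the existence theorem of \citet{JS2005}.\footnote{Their equilibrium lies in the closure of the undominated strategies, so its bids do not exceed values.} The second is Lemma~4.4(iii) of \citet{HK1984}, in the form used by \citet{HS2014} to obtain undistinguishable purifications.

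\begin{fact}\label{fact-js}
For every $f\in\cD$, the auction has an equilibrium in mixed strategies.
\end{fact}

\begin{fact}\label{fact-hk}
If $\cT_i$ is nowhere equivalent to $\cF_i$, then every mixed strategy of bidder $i$ is induced by a pure strategy on $T_i$.
\end{fact}

Necessity rests on the next proposition, which is proved in Section~\ref{sec-appen}. It covers all equilibria, with no symmetry or monotonicity imposed.

\begin{prop}\label{prop-mix}
Let $n\ge2$ and $V_i=[0,1]$ for all $i$. Fix an integer $N\ge2$ and $v_0\in(0,1)$. There are densities $f_\eps\in\cD$ with $\sup|f_\eps-1|=O(\eps)$ such that the following holds for all small $\eps>0$. If $f\in\cD$, $\|f-f_\eps\|_{C^2}<\eps^2$, and $\sigma$ is an equilibrium for $f$, then for almost every $v\in[v_0+\eps/3,\,v_0+2\eps/3]$ the probability $\sigma_1(v,\cdot)$ is supported on exactly $N$ bids, each of which has probability less than $2/N$.
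\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm-rd}]
Facts~\ref{fact-js} and~\ref{fact-hk} show that (1) implies (2), and (2) clearly implies (3).

Suppose that (RD) fails, say for bidder~1. Then there is $D\in\cT_1$ of positive measure such that every measurable subset of $D$ agrees, up to a null set, with $D\cap\nu_1^{-1}(B)$ for some Borel set $B$. Let $m(v)=\lambda_1(D\mid\nu_1=v)$.

Consider a pure strategy $s_1$. For each rational $z$, choose a Borel set $B_z$ that represents $D\cap\{s_1\le z\}$ in this way, and put $g(v)=\inf\{z: v\in B_z\}$. Then $s_1=g(\nu_1)$ almost everywhere on $D$. Consequently, the induced strategy $\sigma_1(v,\cdot)$ gives mass at least $m(v)$ to a single bid, for almost every $v$.

Since $\int m\rmd\ell_1>0$, there is $N\ge2$ for which $\{m>2/N\}$ has positive measure. Let $v_0\in(0,1)$ be a Lebesgue density point of this set. For small $\eps$, the set meets $[v_0+\eps/3,v_0+2\eps/3]$ in positive measure. By Proposition~\ref{prop-mix}, the extended auction then has no pure strategy equilibrium for any $f\in\cD$ with $\|f-f_\eps\|_{C^2}<\eps^2$. This set of densities contains a polynomial, and its members satisfy $\sup|f-1|=O(\eps)$. So (3) fails.
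\end{proof}

\begin{rmk}
The uniform norm in (3) cannot be replaced by the $C^1$ norm. If $|\partial_i\log f|<1/2$ for all $i$, then Lemma~\ref{lem-basic}(5) excludes inverted values, since $\log(v'/v)\ge v'-v$. Every equilibrium of the auction in Section~\ref{sec-auction} is then monotone and pure.
\end{rmk}

\section{Auctions without additional information}\label{sec-complete}

We return to the model of Section~\ref{sec-auction}, where a pure strategy is a function of the value. In this section $n=2$, $V_1=[a,1]$ and $V_2=[0,1]$, for a fixed $a\in(0,1)$. The two values are denoted by $v$ and $y$. We first construct auctions with prescribed best responses, and then use them to determine the complexity of the existence problem.

\subsection{Prescribed best responses}

Let $c=a/10$ and $Y=[1/2,1]$. Define\footnote{A bid function of this form appears in \citet{V1961}, for an auction in which one bidder's value is commonly known.}
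$$\beta(y)=2c-\frac{c^2}{y}\quad(y>0),\qquad h(y)=\frac{\beta'(y)}{y-\beta(y)}=\frac{c^2}{y(y-c)^2}\quad(y>c).$$
The function $\beta$ is increasing and maps $[c,1]$ into $[c,2c]$. It satisfies $\beta(y)\le y$, with equality only at $y=c$. On $Y$ we have
\begin{equation}\label{eq-num}
\beta'\le\tfrac1{25},\qquad y-\beta(y)\ge\tfrac3{10},\qquad h\le\tfrac2{15}.
\end{equation}

\begin{defn}
A compact set $\Gamma\subseteq V_1\times Y$ is \textbf{admissible} if it carries a probability whose two marginals are uniform.
\end{defn}

Enumerate the open discs with rational center and radius that lie in the half-plane $\{y>1/2\}$ as $B_1,B_2,\ldots$. Let $\chi_k\ge0$ be smooth and positive exactly on $B_k$. For admissible $\Gamma$ and a small constant $\theta>0$, put
$$\varphi_\Gamma=\theta\sum_{k\ge1}2^{-k}\min\{1,\dist(B_k,\Gamma)\}\frac{\chi_k}{\|\chi_k\|_{C^{k+2}}}.$$
This function is smooth and nonnegative, with $C^2$ norm at most $\theta$. Its zero set is $\Gamma\cup\{y\le1/2\}$. The map $\Gamma\mapsto\varphi_\Gamma$ is continuous from the Hausdorff metric to the $C^\infty$ topology. Now let
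$$G(v,y)=\frac{v^2}{v-\beta(y)}-\varphi_\Gamma(v,y),\qquad f_\Gamma=\partial_yG.$$

The first term of $G$ equals $v^2y/\big((v-2c)y+c^2\big)$. It is smooth on $V_1\times V_2$, vanishes at $y=0$, and has a strictly positive $y$-derivative. For $y\ge c$ this derivative is $\beta'(y)$ times $v^2/(v-\beta(y))^2$. Since $v-\beta(y)\ge 4v/5\ge8c$, the latter factor lies in $[1,25/16]$, and its logarithmic derivative in $y$ lies in $[0,1/(4y)]$. We can therefore fix $\theta$, independently of $\Gamma$, so that $f_\Gamma>0$ and
\begin{equation}\label{eq-f}
\max_vf_\Gamma(v,y)\le2\min_vf_\Gamma(v,y),\qquad \osc_v\,\partial_y\log f_\Gamma(v,y)<\frac1y\qquad(c\le y\le1).
\end{equation}
After normalization, $f_\Gamma$ is an element of $\cD$ that depends continuously on $\Gamma$. The normalizing constant does not affect incentives, and we omit it.

\begin{prop}\label{prop-universal}
Let $\Gamma$ be admissible, and consider the auction with density $f_\Gamma$.
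\begin{enumerate}[(1)]
\item In every equilibrium, bidder~2 bids $\beta(y)$ for almost every $y>c$, and bidder~1 bids $\beta(r)$ for a random $r\in[c,1]$, called her rank. On $Y$, the distribution of $r$ is equivalent to Lebesgue measure. Almost surely, $r\in Y$ implies $(v,r)\in\Gamma$.
\item Suppose that a Borel map $\xi\colon Y\times[0,1]\to V_1$ carries the uniform probability to $\ell_1$, is one-to-one outside a null set, and satisfies $(\xi(r,\omega),r)\in\Gamma$ for all $(r,\omega)$. Then there is a pure strategy equilibrium.
\end{enumerate}
\end{prop}

\begin{proof}
Write $f=f_\Gamma$ and $\varphi=\varphi_\Gamma$.

(1) The bid $c$ beats every $y<c$. So each value $v$ of bidder~1 can secure $(v-c)G(v,c)=v^2$.

We first locate $\underline b$. Since $\min S_2=0$, we have $\underline b=\min S_1\le a$. Values $y<\underline b$ bid below $\underline b$, and values $y>\underline b$ bid above it by Lemma~\ref{lem-basic}(1). Thus $W_1(v,\underline b)=G(v,\underline b)$. Together with Lemma~\ref{lem-basic}(2), this also shows that $\mu_2$ has no atom in $[\underline b,1]$, so $U_1$ is continuous on $V_1\times[\underline b,1]$. It follows that $\underline b$ is optimal for some value $v_*$. Then $\underline b>0$, and
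$$v_*^2\le(v_*-\underline b)G(v_*,\underline b)\le v_*^2\,\frac{v_*-\underline b}{v_*-\beta(\underline b)}.$$
Hence $\underline b\le\beta(\underline b)$. So $\underline b=c$, and $v_*$ earns exactly $v_*^2$.

By Lemma~\ref{lem-basic}(2) and (3), $H_2$ is a homeomorphism from $[c,\bar b]$ onto $[c,1]$. Call its inverse $\tilde\beta$. By \eqref{eq-f} and Lemma~\ref{lem-basic}(5), bidder~2 has no inverted values. Every optimal pair $(y,b)$ with $y>c$ therefore has $H_2(b)=y$, and she bids $\tilde\beta(y)$. Consequently,
\begin{equation}\label{eq-gain}
U_1(v,\tilde\beta(r))=v^2-(v-\beta(r))\varphi(v,r)+\big(\beta(r)-\tilde\beta(r)\big)G(v,r)\qquad(c\le r\le1).
\end{equation}
Each bid $\tilde\beta(r)$ is optimal for some $v$, and that value earns at least $v^2$. This gives $\tilde\beta\le\beta$. Taking $v=v_*$ in \eqref{eq-gain} gives $\tilde\beta=\beta$ on $[c,1/2]$.

Let $B=\{r:\tilde\beta(r)<\beta(r)\}$, a relatively open subset of $(1/2,1]$. By admissibility, the set of $v$ such that $(v,r)\in\Gamma$ for some $r\in B$ has $\ell_1$-measure at least $2|B|$. By \eqref{eq-gain}, these values earn more than $v^2$, and so they bid in $\tilde\beta(B)$. Hence
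$$\mu_1(\tilde\beta(B))\ge2|B|.$$
On the other hand, the first-order condition of bidder~2 and \eqref{eq-f} give
$$\frac12\le\big(H_2(b)-b\big)\frac{H_1'(b)}{H_1(b)}\le2$$
for almost every $b\in(c,\bar b)$. By \eqref{eq-num} and $\tilde\beta\le\beta$, we get $0<H_1'\le7$ almost everywhere on $\tilde\beta(Y)$. The functions $\tilde\beta$ and $\beta$ agree at the left endpoint of each component of $B$, so $|\tilde\beta(B)|\le|\beta(B)|\le|B|/25$. Therefore $2|B|\le7|B|/25$, and $B$ is empty.

Thus $\tilde\beta=\beta$. The bounds on $H_1'$ give the assertion about the distribution of $r$, and \eqref{eq-gain} shows that $\varphi(v,r)=0$ almost surely.

(2) Let bidder~2 bid $\beta(y)$ if $y\ge c$, and $y$ otherwise. A bid $b\le c$ gives bidder~1 the payoff $(v-b)G(v,b)\le v^2$, and bids above $\beta(1)$ are worse than $\beta(1)$. By \eqref{eq-gain} with $\tilde\beta=\beta$, a rank $r$ is optimal for $v$ whenever $\varphi(v,r)=0$. We shall choose such ranks $\rho(v)\in(c,1]$, with an absolutely continuous distribution, so that $M(y,r)=\int_{\{\rho\le r\}}f(v,y)\rmd\ell_1(v)$ satisfies
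\begin{equation}\label{eq-foc2}
\partial_rM(y,r)\big|_{y=r}=h(r)M(r,r)\quad\text{for almost every }r\in(c,1).
\end{equation}

We begin with the ranks in $Y$. Given a Borel function $\tau\colon Y\to[0,1]$, define $\hat\tau(y)$ for $y\in Y$ by
$$\int_0^{\hat\tau(y)}f(\xi(y,\omega),y)\rmd\omega=h(y)\iint_{\{r\le y\}\cup\{\omega>\tau(r)\}}f(\xi(r,\omega),y)\rmd r\rmd\omega .$$
The set $Y\times[0,1]$ has area $1/2$. By \eqref{eq-num} and \eqref{eq-f}, $\hat\tau$ is a well-defined Borel function with values in $[0,2/15]$, and $\tau\mapsto\hat\tau$ is a contraction in the supremum norm with constant $2/15$. Let $\tau$ be its fixed point, and put $\rho(\xi(r,\omega))=r$ whenever $\omega\le\tau(r)$. These ranks are optimal. Equation \eqref{eq-foc2} holds on $Y$, provided that all remaining values receive ranks in $(c,1/2]$.

The remaining values form a set $R$ with $m_0=\ell_1(R)>0$. Let $\zeta\colon(0,m_0]\to V_1$ be the quantile function of the restriction of $\ell_1$ to $R$. Solve
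$$r'(m)=\frac{f(\zeta(m),r(m))}{h(r(m))\int_0^mf(\zeta(m'),r(m))\rmd m'},\qquad r(m_0)=\tfrac12,$$
for decreasing $m$. The right side is measurable in $m$ and locally Lipschitz in $r>c$, locally uniformly in $m>0$, so there is a local solution. By \eqref{eq-f}, it satisfies $1/(2m)\le h(r)r'\le2/m$. Since $h$ is not integrable at $c$, the solution extends to a locally bi-Lipschitz bijection from $(0,m_0]$ onto $(c,1/2]$. Put $\rho(\zeta(m))=r(m)$. These ranks are optimal, and the differential equation is \eqref{eq-foc2} on $(c,1/2)$.

It remains to check the incentives of bidder~2. Values $y\le c$ cannot win. A value $y>c$ need only consider bids $\beta(r)<y$ with $r\in(c,1]$, which give $(y-\beta(r))M(y,r)$. Both $M(y,r)$ and $\partial_rM(y,r)$ are integrals of $f(\cdot,y)$ against measures that do not depend on $y$. By \eqref{eq-f}, the expression
$$(y-\beta(r))\frac{\partial_rM(y,r)}{M(y,r)}$$
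is therefore increasing in $y>\beta(r)$. By \eqref{eq-foc2}, it equals $\beta'(r)$ at $y=r$. So the payoff increases in $r$ for $r<y$ and decreases for $r>y$, and $\beta(y)$ is optimal.
\end{proof}

\subsection{Complete analyticity}

A subset of a Polish space is \textbf{analytic} if it is the projection of a Borel subset of a product with another Polish space. It is \textbf{complete analytic} if, in addition, every analytic subset of $\{0,1\}^\bN$ is its preimage under some continuous map. The complement of a complete analytic set is not analytic, so such a set is not Borel. The following classical example goes back to Hurewicz; see \citet[Section~27.B]{K1995}.

\begin{fact}\label{fact-hur}
In the space of nonempty compact subsets of $\{0,1\}^\bN$ with the Hausdorff metric, the sets that contain a sequence with infinitely many ones form a complete analytic set.
\end{fact}

We encode this example in admissible sets.

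\begin{lem}\label{lem-code}
There are admissible sets $\Gamma_\alpha$, depending continuously on $\alpha\in\{0,1\}^\bN$, with the following properties.
\begin{enumerate}[(1)]
\item If $\alpha$ has infinitely many ones, then $\Gamma_\alpha$ admits a map $\xi$ as in Proposition~\ref{prop-universal}(2).
\item If $\alpha$ has finitely many ones, then for every Borel function $\rho\colon V_1\to\bR$ the set $\{\rho(v):(v,\rho(v))\in\Gamma_\alpha\}$ is Lebesgue null.
\end{enumerate}
\end{lem}

\begin{proof}
Represent points of $V_1$ and $Y$ by binary sequences $x$ and $z$:
$$v=a+(1-a)\sum_{k\ge1}x_k2^{-k},\qquad r=\frac12+\frac12\sum_{k\ge1}z_k2^{-k}.$$
We match positions of $x$ with positions of $z$ in steps $k=1,2,\ldots$.
\begin{itemize}
\item If $\alpha_k=1$, match position $2k$ of $x$ with the smallest unused position of $z$, and leave position $2k-1$ of $x$ unmatched.
\item If $\alpha_k=0$, match positions $2k-1$ and $2k$ of $x$ with the two smallest unused even positions of $z$.
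\end{itemize}
Let $\Gamma_\alpha$ consist of the pairs $(v,r)$ represented by sequences that agree at matched positions. It is compact. Choosing $z$ and the unmatched digits of $x$ by independent fair coins shows that it is admissible.

If $\alpha$ and $\alpha'$ have the same first $k$ entries, then a point of $\Gamma_\alpha$ can be moved into $\Gamma_{\alpha'}$ by changing only digits of $x$ beyond position $2k$, and conversely. This proves continuity.

Suppose that $\alpha$ has infinitely many ones. Then every position of $z$ is matched, and infinitely many positions of $x$ are not. Define $\xi(r,\omega)$ by copying the digits of $r$ into the matched positions of $x$ and the digits of $\omega$ into the others. This proves (1).

Suppose that $\alpha$ has finitely many ones. Then only finitely many positions of $x$ are unmatched, while infinitely many positions of $z$ are unmatched. Discard the countably many $r$ with two expansions. Once the matched digits of $r$ are fixed, only finitely many $v$ can satisfy $(v,r)\in\Gamma_\alpha$. So only finitely many $r$ with those digits belong to the set in (2). That set is analytic, hence Lebesgue measurable, and Fubini's theorem shows that it is null.
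\end{proof}

\begin{thm}\label{thm-complete}
Let $n=2$, $V_1=[a,1]$ and $V_2=[0,1]$, where $0<a<1$. The set $\cP$ of densities $f\in\cD$ for which the auction has a pure strategy equilibrium is complete analytic.
\end{thm}

\begin{proof}
Pure strategy profiles $s$ form a closed subset of $L^1(\ell_1)\times L^1(\ell_2)$. The probability that bid $b$ wins against bid $b'$ is the limit of $\frac12+\frac1\pi\arctan(k(b-b'))$ as $k\to\infty$. By dominated convergence, $W_i(v,b)$ is Borel in $(f,s,v,b)$, and the expected payoff $\int U_i(v,s_i(v))\rmd\ell_i$ is Borel in $(f,s)$. Since $W_i$ is nondecreasing in $b$, the supremum of $U_i(v,\cdot)$ can be taken over rational bids. So $\int\sup_bU_i(v,b)\rmd\ell_i$ is also Borel in $(f,s)$. The profile $s$ is an equilibrium exactly when these two integrals agree for both bidders. Hence $\cP$ is analytic.

For a nonempty compact set $C\subseteq\{0,1\}^\bN$, let $\Gamma(C)=\bigcup_{\alpha\in C}\Gamma_\alpha$. This set is admissible, and $C\mapsto f_{\Gamma(C)}$ is continuous.

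If some $\alpha\in C$ has infinitely many ones, then $f_{\Gamma(C)}\in\cP$ by Lemma~\ref{lem-code}(1) and Proposition~\ref{prop-universal}(2). Otherwise $C$ is countable. In a pure strategy equilibrium, the rank of bidder~1 would be a Borel function $\rho(v)$. By Proposition~\ref{prop-universal}(1) and Lemma~\ref{lem-code}(2), its distribution on $Y$ would be equivalent to Lebesgue measure and also concentrated on a countable union of null sets. Thus $f_{\Gamma(C)}\notin\cP$. The theorem now follows from Fact~\ref{fact-hur}.
\end{proof}

\begin{rmk}
Affiliation is a closed condition on $f$. Theorem~\ref{thm-complete} shows that no Borel condition describes $\cP$. It also excludes criteria requiring a Borel property to hold against all strategies of the opponents, as single crossing conditions do, because the set on which such a criterion fails is analytic.
\end{rmk}

\section{Concluding remarks}\label{sec-conclusion}

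Relative diffuseness was introduced as a sufficient condition for general games. Theorem~\ref{thm-rd} shows that first-price auctions with values in $[0,1]$ already require all of it, if existence is to hold for every smooth positive density. Theorem~\ref{thm-complete} shows that when bidders know only their values, the densities that admit a pure strategy equilibrium need not form a Borel set.

Several questions remain. The densities constructed here are asymmetric, and we have not shown that symmetric densities suffice in either theorem. Theorem~\ref{thm-complete} is proved for two bidders whose lowest values differ. That difference, together with the exclusion of overbidding, determines the lowest winning bid in Proposition~\ref{prop-universal}; the case of a common value interval is left open. Finally, both theorems concern exact equilibria with a continuum of bids.

\section{Appendix}\label{sec-appen}

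\begin{proof}[Proof of Lemma~\ref{lem-basic}]
(1) Every bid in $(\underline b,v)$ gives a positive payoff. So $b<v$, $W_i(v,b)>0$, and $H_j(b)>0$ for all $j\ne i$. If an opponent had an atom at $b$, a tie for the highest bid would have positive probability, and a slightly higher bid would be better. Hence there is no such atom, and $b>\min S_j$.

(2) Fix $b_*\in(\underline b,1)$, and let $(v,b)$ be optimal for $j$ with $b\ge b_*$. Comparison with the bid $(\underline b+b_*)/2$ bounds $U_j(v,b)$ from below. So $v-b\ge m$ for some $m>0$ that does not depend on $(v,b)$. For $b<b'<b+m/2$ and $i\ne j$, optimality gives
$$\min f\cdot\mu_i((b,b'))\prod_{l\ne i,j}H_l(b_*)\le W_j(v,b')-W_j(v,b)\le\frac{2\max f}{m}(b'-b).$$
Thus $\mu_i((b,b'))\le C(b'-b)$ for all $b'>b$, with a constant $C$ that does not depend on $(v,b)$.

Now fix $i$ and an interval $(b_0,b_2)$ with $b_0\ge b_*$. Let $b_1$ be the infimum of the bids in this interval that are optimal for some value of some opponent, with $b_1=b_2$ if there are none. Then $\mu_i((b_1,b_2))\le C(b_2-b_0)$. The opponents put no mass on $(b_0,b_1)$. By (1), no bid in $(b_0,b_1]$ is optimal for $i$, because it could be lowered without changing $W_i$. Hence $\mu_i((b_0,b_2))\le C(b_2-b_0)$.

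(3) By (2), $U_i$ is continuous on $V_i\times(\underline b,1]$. The function $\sup_bU_i(\cdot,b)$ is Lipschitz. A point $b>\underline b$ of $S_i$ is a limit of optimal bids, so it is optimal for some value. The opponents must put mass on every interval $(b-\eta,b)$, since otherwise $b$ could be lowered. Therefore $b$ lies in a second support, and $\bigcup_iS_i$ has no gap in $(\underline b,\bar b]$.

(4) Conditioning on the highest rival bid gives $W_i(v,b')-W_i(v,b)=\int_b^{b'}w_i(v,s)\rmd s$ for $\underline b<b<b'$. The function $w_i$ is Lipschitz in $v$, locally uniformly in the bid. So a common Lebesgue point of the functions $w_i(v,\cdot)$ with $v$ rational is a Lebesgue point for all $v$. The last assertion is the first-order condition at an interior maximum.

(5) Write $\Delta W(v)=W_i(v,b')-W_i(v,b)$. Optimality gives
$$(v-b')\Delta W(v)\ge(b'-b)W_i(v,b),\qquad(v'-b')\Delta W(v')\le(b'-b)W_i(v',b).$$
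All the factors are positive, by (1) and the positivity of $f$. Hence
$$\frac{v'}{v}\le\frac{v'-b'}{v-b'}\le\frac{W_i(v',b)/W_i(v,b)}{\Delta W(v')/\Delta W(v)}.$$
The numerator and denominator on the right are both weighted averages of $f(v',\cdot)/f(v,\cdot)$.
\end{proof}

We turn to Proposition~\ref{prop-mix}. The idea is to magnify the auction near $v_0$. At that scale, bidder~1 solves an optimal transport problem whose cost $d$ can be chosen through the density. As in the example of \citet{KRS1999}, we arrange that her action determines her type while her type does not determine her action. The local monotonicity used in Step~6 is familiar in optimal transport; see \citet{MPW2012}.

Let $\Lambda\subseteq\bR^2$ be the union of $\{(x,x):x\notin(0,1)\}$ and the $N$ segments
$$\big\{\big(x,(x+l)/N\big):0\le x\le1\big\},\qquad l=0,\ldots,N-1.$$
For $K\ge1$, the set $\Lambda\cap[-K,K]^2$ carries a measure whose two marginals are Lebesgue measure on $[-K,K]$: put $\mathrm{d}x$ on the diagonal part and $\mathrm{d}x/N$ on each segment.

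\begin{lem}\label{lem-cost}
There are $\gamma>0$ and a smooth function $d(x,r)\ge0$ on $\bR^2$, with zero set $\Lambda$, such that
\begin{enumerate}[(1)]
\item $d=\frac12(x-r)^2$ outside a bounded set;
\item $d=\frac\gamma2(x+l-Nr)^2$ when $x$ and $Nr-l$ lie in $[1/5,4/5]$, for $l=0,\ldots,N-1$;
\item $\sup d_{rr}<2$.
\end{enumerate}
\end{lem}

\begin{proof}
Every closed set is the zero set of a smooth nonnegative function. Near the relevant regions, the quadratics in (1) and (2) vanish exactly on $\Lambda$. A partition of unity therefore gives a smooth $d^0\ge0$ with zero set $\Lambda$ that satisfies (1), and (2) with $\gamma=1$.

Choose $\gamma\in(0,1)$ with $\gamma\sup|d^0_{rr}|<2$. Let $Z\colon\bR\to[\gamma,1]$ be smooth, equal to $\gamma$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $L$, put $d=Z\big(L^{-1}\log\|(x,r)\|\big)\,d^0$. On the disc of radius $e^L$ we have $d=\gamma d^0$. Outside it, $d^0=\frac12(x-r)^2$, and the $k$-th derivatives of the first factor are $O(L^{-1}\|(x,r)\|^{-k})$ for $k=1,2$. So $d_{rr}\le1+O(1/L)$ there.
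\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-mix}]
Let $\psi(x,r)=r-x-d_r(x,r)$. This is the $r$-derivative of a compactly supported smooth function. With $\kappa=n(n-1)/v_0$, define
$$f_\eps(v_1,\ldots,v_n)=1+\kappa\eps\,\psi\Big(\frac{v_1-v_0}{\eps},\frac{v_2-v_0}{\eps}\Big).$$
For small $\eps$ this belongs to $\cD$. Let $f\in\cD$ satisfy $\|f-f_\eps\|_{C^2}<\eps^2$, and let $\sigma$ be an equilibrium for $f$. All estimates below are uniform in $f$ and $\sigma$, and $o(1)$ refers to $\eps\to0$. Statements about derivatives in the bid or the rank hold almost everywhere.

Since nobody overbids, $H_i(b)\ge b$ and $\underline b=0$. By Lemma~\ref{lem-basic}(1) and (2), the measures $\mu_i$ are atomless. Comparison with the bid $v/2$ shows that optimal pairs satisfy
\begin{equation}\label{eq-markup}
v-b\ge(v/2)^n\min f/\max f.
\end{equation}
Put $h_j=H_j'/H_j$. Since $f=1+O(\eps)$, Lemma~\ref{lem-basic}(4) gives
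\begin{equation}\label{eq-crude}
\frac{w_i(v,b)}{W_i(v,b)}=(1+O(\eps))\sum_{j\ne i}h_j(b).
\end{equation}

We need a finer estimate as well. Write $v=v_0+\eps x$ for bidder $i$'s value and $v_j=v_0+\eps y$ for a rival's value. Let $\psi_{12}(x,y)=\psi(x,y)$ and $\psi_{21}(x,y)=\psi(y,x)$, and let $\psi_{ij}=0$ for all other pairs. Integrating $\psi$ or one of its derivatives in $v_1$ or $v_2$, against a measure dominated by Lebesgue measure, gives $O(\eps)$. Hence, for $k=0,1,2$,
\begin{equation}\label{eq-fine}
\begin{aligned}
\partial_x^k\Big(W_i-\prod_{j\ne i}H_j\Big)&=O(\eps^2),\\
\partial_x^k\Big(w_i-\sum_{j\ne i}H_j'\Big[1+\kappa\eps\int\psi_{ij}(x,y)\rmd q_j\Big]\prod_{l\ne i,j}H_l\Big)&=O(\eps^2)\sum_{j\ne i}H_j',
\end{aligned}
\end{equation}
where $q_j=q_j(\cdot\mid b)$.

\medskip\noindent\emph{Step 1: bidding is monotone outside a short interval.}
Let $\psi$ vanish outside $[-K_0,K_0]^2$. By Lemma~\ref{lem-basic}(5), inverted values satisfy $v'-v=O(\eps)$. If $[v,v']$ missed $[v_0-K_0\eps,v_0+K_0\eps]$, the same inequality would give $v'-v\le O(\eps^2)(v'-v)$, which is impossible. So there is a constant $K\ge\max\{K_0,1\}$ such that all inverted values lie in
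$$J=[v_0-K\eps,v_0+K\eps].$$
For an optimal pair $(v,b)$ of bidder $i$ with $v>0$, it follows that
\begin{equation}\label{eq-window}
H_i(b)=v\ \text{ if }v\notin J,\qquad H_i(b)\in J\ \text{ if }v\in J.
\end{equation}

\medskip\noindent\emph{Step 2: all bidders are active where the $H_j$ are close.}
Let $\Delta(b)=\max_{j,l}|H_j(b)-H_l(b)|$, and fix $\tau\in(0,v_0/4)$. In this step and the next, constants may depend on $\tau$. We claim that for small $\delta>0$ and small $\eps$, every $b^*\le\bar b$ with $\min_jH_j(b^*)\ge\tau$ and $\Delta(b^*)\le\delta$ lies in all the supports.

Suppose that $b^*\notin S_i$, and let $b_0=\max(S_i\cap[0,b^*])$. Then $H_i(b_0)=H_i(b^*)$, so $b_0>0$, and $b_0$ is optimal for some $v=H_i(b^*)+O(\eps)$. By \eqref{eq-markup}, $m=v-b_0$ is bounded below in terms of $\tau$.

For almost every $b\in(b_0,b^*)$ we have $h_i(b)=0$, while $\sum_lh_l(b)>0$ by Lemma~\ref{lem-basic}(3) and (4). Choose $j$ with the largest $h_j(b)$. Then $b\in S_j$, and $b$ is optimal for a value of bidder $j$ that is at most $v+\delta+O(\eps)$. Her first-order condition and \eqref{eq-crude} give
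$$\frac{n-1}{n}\sum_lh_l(b)\ge\sum_{l\ne j}h_l(b)\ge\frac{1-O(\eps)}{m+\delta+O(\eps)}.$$
Since $n/(n-1)>1+1/n$, we get $w_i(v,b)/W_i(v,b)\ge(1+1/n)/m$ when $\delta$ and $\eps$ are small. But $1/(v-b)\to1/m$ as $b\downarrow b_0$. So $U_i(v,\cdot)$ increases strictly just to the right of $b_0$, a contradiction.

\medskip\noindent\emph{Step 3: the bid distributions.}
Let $[b_\tau,\bar b]$ be the largest interval ending at $\bar b$ on which $\min_jH_j\ge\tau$ and $\Delta\le\delta$. By Step~2, the first-order conditions of all bidders hold there. By \eqref{eq-markup}, \eqref{eq-crude} and \eqref{eq-window}, the quantities $H_i-b$ are bounded away from zero and the $H_i'$ are bounded. Using \eqref{eq-fine} when $H_i(b)\notin J$, we obtain
$$\sum_{j\ne i}h_j=\frac1{H_i-b}+O(e(b))\qquad(i\in I),$$
where $e(b)=\eps$ if some $H_l(b)$ lies in $J$, and $e(b)=\eps^2$ otherwise. Solving this linear system gives
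\begin{equation}\label{eq-ode}
H_i'=H_i\Big(\frac1{n-1}\sum_l\frac1{H_l-b}-\frac1{H_i-b}\Big)+O(e)=\frac{H_1}{(n-1)(H_1-b)}+O(\Delta+e).
\end{equation}
For small $\delta$ and $\eps$ this implies $H_i'\ge1/n$, and so $\int_{b_\tau}^{\bar b}e=O(\eps^2)$. Since $\Delta(\bar b)=0$, Gronwall's inequality gives $\Delta=O(\eps^2)$ on $[b_\tau,\bar b]$. By maximality, $\min_jH_j(b_\tau)=\tau$.

By \eqref{eq-ode}, the function $H_1^{n-1}\big((n-1)H_1-nb\big)$ has derivative $O(\eps)$ on this interval. At $b_\tau$ its absolute value is at most $n(2\tau)^n$. Letting $\eps\to0$ and then $\tau\to0$, we conclude that at all bids for which some $H_l(b)$ lies in $J$,
\begin{equation}\label{eq-limit}
\Delta=O(\eps^2),\qquad H_i-b=\frac{v_0}{n}+o(1),\qquad H_i'=\frac n{n-1}+o(1)\qquad(i\in I).
\end{equation}

\medskip\noindent\emph{Step 4: the magnified payoffs.}
Let $\Omega=[-K,K]$. For a rank $r\in\Omega$, let $b_i(r)=H_i^{-1}(v_0+\eps r)$. On $\Omega^2$ define
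$$\Phi_i(x,r)=\frac{A}{\eps^2}\log U_i\big(v_0+\eps x,b_i(r)\big),\qquad A=\frac{v_0^2}{n(n-1)}.$$
This function is smooth in $x$, and it and its $x$-derivatives are Lipschitz in $r$. We have
$$\partial_r\Phi_i=\frac{A}{\eps H_i'}\Big(\frac{w_i}{W_i}-\frac1{v-b}\Big).$$
By \eqref{eq-limit}, each of $H_i'/A$, $\kappa h_j$ and $(v-b)^{-2}$ equals $n^2/v_0^2+o(1)$. Differentiating in $x$ and using \eqref{eq-fine} gives
\begin{equation}\label{eq-cross}
\partial_r\partial_x^k\Phi_i=\partial_x^k\Big(x+\sum_{j\ne i}\int\psi_{ij}(x,y)\rmd q_j\Big)+o(1)\qquad(k=1,2),
\end{equation}
where $q_j=q_j(\cdot\mid b_i(r))$.

For bidder~2 this yields $\partial_r\partial_x\Phi_2\ge2-\sup d_{rr}-o(1)>0$. So she has no inverted values, and her value at bid $b$ is $H_2(b)$. By \eqref{eq-limit}, $q_2(\cdot\mid b_1(r))$ is a point mass at $y=r+O(\eps)$.

For bidder~1, put $\Phi(x,r)=\Phi_1(x,r)-\Phi_1(x,-K)-d(x,-K)$. This does not change the maximizers in $r$. The function $\Phi+d$ vanishes at $r=-K$, so \eqref{eq-cross} and the definition of $\psi$ give
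\begin{equation}\label{eq-close}
\partial_r\partial_x^k(\Phi+d)=o(1),\qquad\partial_x^k(\Phi+d)=o(1)\qquad(k=1,2).
\end{equation}
With $P(r)=(\Phi+d)(0,r)$, we thus have $\Phi(x,r)=P(r)-d(x,r)+o(1)$. For almost every $r$, the first-order condition gives $\partial_r\Phi(x,r)=0$ at some $x\in\Omega$. Since $\partial_x\partial_r\Phi$ is bounded, $P$ has a Lipschitz constant independent of $\eps$. Also $P(-K)=0$.

\medskip\noindent\emph{Step 5: best responses approach $\Lambda$.}
Let $X$ be the compact set of $(x,r)\in\Omega^2$ such that $r$ maximizes $\Phi(x,\cdot)$ on $\Omega$. Let $\pi$ be the joint distribution of $(x,r)$ for bidder~1's values in $J$, under $\ell_1$ and $\sigma_1$, divided by $\eps$. It is concentrated on $X$. By \eqref{eq-window}, both its marginals are Lebesgue measure on $\Omega$. In particular, every $r\in\Omega$ is a maximizer for some $x$.

The measure $\pi$ maximizes $\int\Phi$ among measures with these marginals. One of these measures is carried by $\Lambda$, so $\int d(x,r)\rmd\pi=o(1)$.

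Along any sequence of densities and equilibria with $\eps\to0$, pass to a subsequence such that $P\to\hat P$ uniformly and $\pi\to\hat\pi$ weakly. If $(x,r)$ is a limit of points of the sets $X$, then $r$ maximizes $\hat P-d(x,\cdot)$ on $\Omega$. This applies to every point in the support of $\hat\pi$. That support lies in $\Lambda$, where $d_r=0$, and its projection to the $r$-axis is $\Omega$. Hence $\hat P'=0$ almost everywhere, and $\hat P$ is constant. Every limit of points of $X$ therefore satisfies $d(x,r)=0$. We have shown that
\begin{equation}\label{eq-near}
\max_{(x,r)\in X}\dist\big((x,r),\Lambda\big)=o(1).
\end{equation}

\medskip\noindent\emph{Step 6: each value uses all $N$ segments.}
For $l=0,\ldots,N-1$, let $Q_l=\{r:1/4\le Nr-l\le3/4\}$. Let $E_l$ be the compact set of those $x$ that have a maximizer in $Q_l$, and let $p_l(x)$ be the probability that $x$ chooses a rank in $Q_l$. By \eqref{eq-near}, if $(x,r)\in X$ and $r\in Q_l$, then $x=Nr-l+o(1)$. In particular, $E_l\subseteq[1/5,4/5]$. On $[1/5,4/5]\times Q_l$, Lemma~\ref{lem-cost}(2) and \eqref{eq-close} give
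\begin{equation}\label{eq-box}
\partial_r\Phi_x=\gamma N+o(1),\qquad\Phi_{xx}=-\gamma+o(1).
\end{equation}
Suppose that $(x,r),(x',r')\in X$, with $x<x'$ and $r,r'\in Q_l$. The first estimate in \eqref{eq-box} implies $r\le r'$. Thus ranks in $(r,r')$ are chosen only by points of $[x,x']$, and points of $(x,x')$ choose no rank in $Q_l\setminus[r,r']$. Since $\pi$ has Lebesgue marginals,
\begin{equation}\label{eq-mass}
r'-r=\int_x^{x'}p_l(s)\rmd s.
\end{equation}

Let $u(x)=\max_{r\in\Omega}\Phi(x,r)$. Since $\Phi_{xx}$ is bounded, $u$ is semiconvex: it becomes convex after adding a quadratic. So it is twice differentiable almost everywhere, and the singular part of its distributional second derivative is nonnegative. Where $u$ is differentiable, $u'(x)=\Phi_x(x,r)$ for every maximizer $r$. By \eqref{eq-box}, there is then at most one maximizer in each $Q_l$.

Almost every $x\in E_l$ is a density point of $E_l$, a Lebesgue point of $p_l$, and a point where $u$ is twice differentiable. Let $x'\downarrow x$ through points of $E_l$ at which $u$ is differentiable, and let $r,r'\in Q_l$ be the corresponding maximizers. Write
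$$u'(x')-u'(x)=\big[\Phi_x(x',r')-\Phi_x(x',r)\big]+\big[\Phi_x(x',r)-\Phi_x(x,r)\big].$$
Dividing by $x'-x$ and using \eqref{eq-box} and \eqref{eq-mass}, we obtain
\begin{equation}\label{eq-u}
u''(x)=\gamma\big(Np_l(x)-1\big)+o(1)\quad\text{for almost every }x\in E_l.
\end{equation}
By \eqref{eq-near}, for $x\in[0.3,0.7]$ all maximizers lie in $\bigcup_lQ_l$. So, almost everywhere on $[0.3,0.7]$, the $p_l$ sum to one and one of them is at least $1/N$. By \eqref{eq-u}, $u''\ge-o(1)$ there.

We claim that $[1/3,2/3]\subseteq E_l$ for every $l$. The set $E_l$ has points near $1/4$ and near $3/4$. If it missed a point of $[1/3,2/3]$, let $x<x'$ be the nearest points of $E_l$ on either side. By \eqref{eq-mass}, they have a common maximizer $r\in Q_l$. Hence $x'-x=o(1)$ and $[x,x']\subseteq[0.3,0.7]$. On this interval, $u-\Phi(\cdot,r)$ is semiconvex with second derivative at least $\gamma-o(1)>0$ almost everywhere, so it is strictly convex. But it is nonnegative and vanishes at both endpoints. This contradiction proves the claim.

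Equation \eqref{eq-u} now holds for all $l$ at almost every $x\in[1/3,2/3]$. The numbers $p_l(x)$ therefore differ from one another by $o(1)$, and they sum to one. So $p_l(x)=1/N+o(1)$ uniformly, and each of these probabilities is carried by a single bid.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey(2001)]{A2001}
S. Athey, Single crossing properties and the existence of pure strategy equilibria in games of incomplete information, \emph{Econometrica} 69 (2001), 861--889.

\bibitem[de Castro(2012)]{dC2012}
L. de Castro, Correlation of types in Bayesian games, CMS-EMS Discussion Paper 1556, Northwestern University, 2012.

\bibitem[Filos-Ratsikas et al.(2025)]{FGHK2025}
A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender and C. Kokkalis, Equilibrium computation in first-price auctions with correlated priors, arXiv:2506.05322, 2025.

\bibitem[He and Sun(2014)]{HS2014}
W. He and X. Sun, On the diffuseness of incomplete information game, \emph{Journal of Mathematical Economics} 54 (2014), 131--137; arXiv:1307.5271.

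\bibitem[He et al.(2017)]{HSS2017}
W. He, X. Sun and Y. Sun, Modeling infinitely many agents, \emph{Theoretical Economics} 12 (2017), 771--815.

\bibitem[He et al.(2021)]{HSSZ2021}
W. He, X. Sun, Y. Sun and Y. Zeng, Characterization of equilibrium existence and purification in general Bayesian games, working paper, 2021.

\bibitem[He and Y.~Sun(2019)]{HS2019}
W. He and Y. Sun, Pure-strategy equilibria in Bayesian games, \emph{Journal of Economic Theory} 180 (2019), 11--49.

\bibitem[Hoover and Keisler(1984)]{HK1984}
D. N. Hoover and H. J. Keisler, Adapted probability distributions, \emph{Transactions of the American Mathematical Society} 286 (1984), 159--201.

\bibitem[Jackson and Swinkels(2005)]{JS2005}
M. O. Jackson and J. M. Swinkels, Existence of equilibrium in single and double private value auctions, \emph{Econometrica} 73 (2005), 93--139.

\bibitem[Kechris(1995)]{K1995}
A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

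\bibitem[Keisler and Sun(2009)]{KS2009}
H. J. Keisler and Y. Sun, Why saturated probability spaces are necessary, \emph{Advances in Mathematics} 221 (2009), 1584--1607.

\bibitem[Khan et al.(1999)]{KRS1999}
M. A. Khan, K. P. Rath and Y. Sun, On a private information game without pure strategy equilibria, \emph{Journal of Mathematical Economics} 31 (1999), 341--359.

\bibitem[Khan and Zhang(2014)]{KZ2014}
M. A. Khan and Y. Zhang, On the existence of pure-strategy equilibria in games with private information: a complete characterization, \emph{Journal of Mathematical Economics} 50 (2014), 197--202.

\bibitem[Lebrun(1999)]{L1999}
B. Lebrun, First price auctions in the asymmetric $N$ bidder case, \emph{International Economic Review} 40 (1999), 125--142.

\bibitem[Maskin and Riley(2000)]{MR2000}
E. Maskin and J. Riley, Equilibrium in sealed high bid auctions, \emph{Review of Economic Studies} 67 (2000), 439--454.

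\bibitem[Maskin and Riley(2003)]{MR2003}
E. Maskin and J. Riley, Uniqueness of equilibrium in sealed high-bid auctions, \emph{Games and Economic Behavior} 45 (2003), 395--409.

\bibitem[McCann et al.(2012)]{MPW2012}
R. J. McCann, B. Pass and M. Warren, Rectifiability of optimal transportation plans, \emph{Canadian Journal of Mathematics} 64 (2012), 924--934.

\bibitem[Milgrom and Weber(1982)]{MW1982}
P. R. Milgrom and R. J. Weber, A theory of auctions and competitive bidding, \emph{Econometrica} 50 (1982), 1089--1122.

\bibitem[Milgrom and Weber(1985)]{MW1985}
P. R. Milgrom and R. J. Weber, Distributional strategies for games with incomplete information, \emph{Mathematics of Operations Research} 10 (1985), 619--632.

\bibitem[Radner and Rosenthal(1982)]{RR1982}
R. Radner and R. W. Rosenthal, Private information and pure-strategy equilibria, \emph{Mathematics of Operations Research} 7 (1982), 401--409.

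\bibitem[Reny and Zamir(2004)]{RZ2004}
P. J. Reny and S. Zamir, On the existence of pure strategy monotone equilibria in asymmetric first-price auctions, \emph{Econometrica} 72 (2004), 1105--1125.

\bibitem[Vickrey(1961)]{V1961}
W. Vickrey, Counterspeculation, auctions, and competitive sealed tenders, \emph{Journal of Finance} 16 (1961), 8--37.

\end{thebibliography}

\end{document}
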